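# Tracking apparent motion with stable and chaotic waves in adaptive neural fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wave of cortical activity can follow flashes that hop across the visual field, which offers a mechanism for apparent motion. For a neural field with synaptic depression, first-order theory predicts that a wave locked to such flashes is stable whenever it exists. We determine how far this prediction extends for exponential connectivity and subthreshold excitatory flashes. Let $\sigma$ be the peak depolarization caused by the stimulus, and let $K$ be the natural front speed divided by its sensitivity to the firing threshold. With a Heaviside firing rate, every locked front is stable among advancing fronts if $\sigma\le 2K$, whatever the duration and period of the flashes. The constant 2 cannot be increased. Near the saddle-node bifurcation of fronts, widely spaced flashes of arbitrarily small amplitude, with $\sigma/K$ arbitrarily close to 2, entrain the front while its lag encodes any prescribed binary sequence. In one such family the lag is governed in the limit by the logistic map, and for large $\sigma/K$ chaos is observable for a set of stimulus speeds of positive measure. Fast pulses in suitably tuned, strongly depressing networks also realize every binary sequence.

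**Keywords:** apparent motion, neural field, synaptic depression, entrainment, chaos

## 1 Introduction

Stationary flashes shown in succession at different places are often seen as one moving object (Ramachandran and Anstis, 1986). In early visual cortex such flashes interact with propagating activity (Chemla et al., 2019). If the edge of a wave marks the perceived position of the object, the percept is reliable only when the wave both keeps up with the flashes and holds a steady lag behind them.

Neural fields allow these two requirements to be studied separately. Waves lock to persistent moving inputs over a range of speeds (Ermentrout et al., 2010), and adaptation can destabilize the locked waves (Folias and Bressloff, 2005; Kilpatrick and Ermentrout, 2012a). With delayed coupling, pulsed inputs can even reverse their direction (Parks and Kilpatrick, 2026).

The closest work to ours is that of Shaw and Kilpatrick (2023), who extended the wave response function of Kilpatrick and Ermentrout (2012b) to depressing synapses. They considered flashes of amplitude $\varepsilon$, duration $T_{\rm on}$ and period $T$, whose speed exceeds the natural speed $c$ by $\Delta_c$. Keeping only the response of the leading edge, they obtained an entrainment condition and a multiplier for the locked state:

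$$\Delta_c<\varepsilon\frac{T_{\rm on}}{T}\frac cK,\qquad m=\exp\Big[\frac{\Delta_cT}{c}-\frac{\varepsilon T_{\rm on}}K\Big].\tag{1}$$

The inequality forces $0<m<1$, so in this approximation a locked state is always stable. We ask when that conclusion holds in the field equations themselves.

Our approach draws on two earlier ideas. The first is to follow the threshold crossing exactly (Coombes et al., 2012; Faye and Kilpatrick, 2018). In integrate-and-fire networks with exponential coupling this gives a Riccati equation for the wave speed (Zhang and Osan, 2016; Nissel et al., 2026), and we derive a forced counterpart. The second is shear-induced chaos, in which kicks applied to a weakly stable oscillator stretch and fold its phase (Wang and Young, 2003; Ott and Stenlund, 2010). Phase response curves are known to miss this effect (Lin et al., 2013). We borrow from that theory the limit of long relaxation between kicks.

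For exponential weights, a Heaviside firing rate and subthreshold flashes, we find a sharp bound. A locked front cannot be unstable, within the class of advancing fronts, unless the stimulus depolarizes the tissue by more than $2K$ (Result 1). Any larger multiple of $K$ permits both instability and chaotic entrainment, in networks near propagation failure driven by widely spaced flashes (Result 2). Since $K$ vanishes at propagation failure, these flashes can be arbitrarily weak. We then construct an example in which chaos attracts a set of states of positive area (Result 3), and an example of chaotically entrained pulses (Result 4).

## 2 Neural field model and flashing stimulus

The voltage $u$ and synaptic efficacy $q$ evolve according to (Tsodyks et al., 1998; Kilpatrick and Bressloff, 2010)

$$u_t=-u+w*(qf(u))+I,\qquad \tau q_t=1-q-\beta qf(u),\tag{2}$$

with $w(x)=\frac12e^{-|x|}$, $\tau>1$ and $\beta>0$. Until Section 5.4 we take $f(u)=H(u-\theta)$ and assume $\gamma\equiv1/(1+\beta)>\theta$, so that fronts are supported.

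Put $\ell=1+\beta/\tau$ and $\kappa=\beta(\tau-1)/\tau^2$. The quadratic for the front speed in Shaw and Kilpatrick (2023) can be rearranged as

$$\frac1{2\theta}=\ell+c+\frac{\kappa}{c+1/\tau}.\tag{3}$$

Let $c$ be the larger root, assumed positive and simple, and define

$$a_*=c+\frac1\tau,\quad R_*=\frac\kappa{a_*},\quad g=a_*-R_*,\quad N=\frac{a_*}g,\quad K=\frac{2c\theta^2}{N}.\tag{4}$$

Here $g>0$ is the gap between the two roots, which closes at a saddle-node bifurcation. Differentiating Eq. (3) gives $c/K=-dc/d\theta$. This agrees with their response of a front to a global flash, so $K$ is the constant in Eq. (1).

The stimulus moves at mean speed $s=c+\Delta_c>c$. During $nT\le t<nT+T_{\rm on}$, for $n\in\mathbb Z$, we set $I=\varepsilon>0$ on $x<S_n\equiv nsT$, and $I=0$ otherwise. Bars of finite width are discussed below. The resulting depolarization, which satisfies $h_t=-h+I$, is

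$$h(x,t)=\sum_{n:\,x<S_n}h_0(t-nT),\qquad h_0(t)=\varepsilon\int_0^{\min(t,T_{\rm on})}e^{t'-t}\,dt',$$

with $h_0=0$ for $t\le0$. It is nonincreasing in $x$, and its supremum is

$$\sigma=\varepsilon\,\frac{1-e^{-T_{\rm on}}}{1-e^{-T}}\le\varepsilon .$$

We assume throughout that the stimulus is subthreshold, $\sigma<\theta$.

## 3 Exact Dynamics of Advancing Fronts

Ahead of all past activity, the synaptic input is $Ae^{-x}$ and the voltage is $\tilde u=Be^{-x}+h$, provided it has this form initially. With

$$A=\tfrac12\int_{\mathbb R} e^xqf\,dx,\qquad D=\tfrac12\int_{\mathbb R} e^x(1-q)\,dx,$$

Eq. (2) gives $B'=-B+A$ and $\tau D'=-D+\beta A$. Define

$$X=\sup\{x:\ Be^{-x}+h(x,t)>\theta\},\qquad Z=e^X,\qquad b=B/Z\in[\theta-\sigma,\theta].\tag{5}$$

As a function of $B$, $Z$ is Lipschitz and piecewise linear. Its slope is $Z/B$, except on the intervals of $B$ for which $X$ equals some $S_n$, where the slope is zero.

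If the active region is $(-\infty,X)$, then $A+D=Z/2$. The variable $E=D-\beta B/\tau$ then closes the system:

$$B'=\tfrac12Z-\ell B-E,\qquad E'=\kappa B-E/\tau.\tag{6}$$

Writing $R=E/B$ and $z=R_*-R$, and using Eq. (3), we obtain the equivalent form

$$\frac{B'}B=c+\mu+z,\qquad z'=(R_*-z)\mu-gz-z^2,\qquad \mu\equiv\frac{A+D}B-\frac1{2\theta}.\tag{7}$$

With $\mu$ so defined, Eq. (7) uses only the equations for $B'$ and $D'$, and will also apply to pulses. For fronts, $\mu=\frac1{2b}-\frac1{2\theta}\ge0$. Hence the cone $0<R\le R_*$ is forward invariant, and in it

$$A/Z=\tfrac12-(R+\beta/\tau)b\ \ge\ \tfrac12-(R_*+\beta/\tau)\theta=(1+c)\theta.\tag{8}$$

We now check self-consistency: every solution of Eq. (6) in the cone yields a solution of Eq. (2). Take initial data with $u=\tilde u$ and $q=1$ for $x\ge X(0)$. Behind $X(0)$, take any bounded data with $u>\theta$, $\gamma\le q\le1$ and the prescribed value of $D$. The constant $q=2A/Z$ is one choice, by Eqs. (3) and (8).

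We have $\tilde u_t=-\tilde u+Ae^{-x}+I$, and $Ae^{-x}>\theta$ for $x\le X$. Thus $\tilde u$ cannot return to threshold once it exceeds it, and $X$ is nondecreasing. Now solve Eq. (2) with $f$ replaced by $\mathbf 1_{x<X(t)}$. The resulting $D$ solves $\tau D'=-D+\beta(Z/2-D)$, so $D$ and $A$ agree with their values from Eq. (6). Ahead of $X$ we therefore have $u=\tilde u<\theta$. For $x<X$, the inequalities $q\ge\gamma$ and $w(x-x')\ge e^{x-X}w(X-x')$ give

$$w*(qf)(x)\ \ge\ \gamma(1-e^{x-X})+e^{x-X}A/Z\ >\ \theta .$$

Every point behind $X$ thus stays above threshold, as required.

We call these solutions *advancing fronts*. They include the solutions launched from the traveling front, for which $z=0$. Points behind $X$ stay active under any nonnegative input, so bars of finite width produce the same $X$ whenever the width exceeds the lag

$$y_n=S_n-X(nT)$$

at every flash.

The dynamics from one flash to the next is the planar map

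$$P:\ (B,E)(0)\mapsto e^{-sT}(B,E)(T).$$

A *locked front* is a fixed point of $P$ in the cone. We call it stable if this fixed point is locally exponentially stable.

## 4 Stability of Locked Fronts

### 4.1 Linearization

Fix a locked front and extend it to all $t\in\mathbb R$. Each of the two functions $Be^{-S_0}+h(S_0^\pm,t)$ can equal $\theta$ only when $X=S_0$. By Eq. (8) it then increases at a rate of at least $c\theta$. Each therefore crosses $\theta$ once, and between the two crossings the front *pauses* at $S_0$.

The pause has positive length. Otherwise $h_0$ would vanish at the common crossing time, so the front would pass each $S_n$ no later than $nT$. Then $\mu=0$ almost everywhere, the periodic function $z$ would vanish by Eq. (7), and $s=c$.

Let $\nu=1/(2b)$ during the pauses at the points $S_n$, and $\nu=0$ otherwise. This function is $T$-periodic, and its integral over a period equals its integral over one pause.

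The right side of Eq. (6) is Lipschitz, and it is differentiable along the orbit except at finitely many times per period. Hence $P$ is differentiable at the fixed point, with derivative given by the variational equation. For a variation $(\hat B,\hat E)$, set $\chi=\hat E/E$, $\omega=\hat B/B-\chi$ and $a=\kappa/R$. Then

$$\chi'=a\omega,\qquad \omega'=-\nu(\chi+\omega)-(a-R)\omega,\tag{9}$$

and the multipliers of $P$ are the Floquet multipliers of Eq. (9). Since $R\le R_*$,

$$a-R=a(1-R^2/\kappa)\ \ge\ a/N.\tag{10}$$

Equation (9) is a damped oscillator whose restoring force acts only during pauses. We argue in the spirit of Lyapunov's criterion for Hill's equation.

Replace $\nu$ by $\vartheta\nu$, with $0<\vartheta\le1$. The product of the multipliers is

$$d_0=\exp\Big[-\int_0^T(\vartheta\nu+a-R)\,dt\Big]<1,$$

so a multiplier can reach the unit circle only at $\pm1$.

A Floquet solution with multiplier $m\ge1$ cannot have $\chi>0$ throughout $[0,T]$. If it did, the second equation would give $m\omega(0)=\omega(T)<d_0\,\omega(0)$. Then $\omega(0)<0$, so $\omega<0$ throughout and $\chi(T)<\chi(0)$, a contradiction.

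At $\vartheta=0$ the multipliers are $d_0$ and $1$, the latter with solution $(\chi,\omega)=(1,0)$. The preceding observation places both inside the unit circle for small $\vartheta>0$. It remains to exclude nonzero periodic and antiperiodic solutions for all $\vartheta\in(0,1]$. For either kind, $|\chi|$ and $|\omega|$ are $T$-periodic. Moreover $\chi$ has a zero, by the same observation in the periodic case and by the change of sign in the antiperiodic case.

### 4.2 A Lower Bound on Destabilizing Stimuli

Suppose first that $N\le2$, and set $\psi=\chi+2\omega$. Then

$$\chi'=\tfrac a2(\psi-\chi),\qquad \psi'=-\vartheta\nu(\chi+\psi)+(\tfrac a2-R)(\chi-\psi),$$

where $a/2-R\ge0$ by Eq. (10). Integrating the first equation from a zero of $\chi$ gives $\max|\chi|<\max|\psi|$ for a nonzero solution. The second gives

$$|\psi|'\le(\vartheta\nu+\tfrac a2-R)\,(\max|\chi|-|\psi|).$$

The coefficient is nonnegative with positive integral, so periodicity forces $\max|\psi|\le\max|\chi|$. This is a contradiction.

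Now suppose $N>2$ and $\sigma\le2K$, and set $k=2c\theta$. Then $R_*>a_*/2>c/2$ and $\ell>1+\kappa>1+c^2/2$, so Eq. (3) gives

$$\frac1k>\frac1c+\frac c2+\frac32\ge\sqrt2+\frac32.$$

Thus $k<0.35$. Since $\sigma/\theta\le2k/N<k$, the ratio $v=b/\theta$ satisfies

$$1\ge v>1-k>\frac k{1-k}.$$

During a pause $Z$ is constant, so $b'=\frac12-(\ell+R)b\ge\frac12(1-v+kv)$. Therefore

$$\frac{2bb'}\theta\ \ge\ v(1-v+kv)=k+(1-v)\big[(1-k)v-k\big]\ \ge\ k.$$

This says that $\nu\le b'/(k\theta)$. Since $b$ rises by at most $\sigma$ in a pause, and $k\theta=NK$,

$$N\int_0^T\nu\,dt\le\frac\sigma K\le2.\tag{11}$$

Let $M=\max|\chi|$. Equations (9) and (10) give

$$|\omega|'\le\vartheta\nu(M-|\omega|)-\frac aN|\omega|.$$

The periodic function $|\chi|$ has a zero, so its variation over a period is at least $2M$. Integrating over a period,

$$2M\le\int_0^Ta|\omega|\,dt\le N\vartheta\int_0^T\nu(M-|\omega|)\,dt\le2M-N\vartheta\int_0^T\nu|\omega|\,dt.$$

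Hence $\omega=0$ during the pause. By Eq. (9), $\chi=0$ there too, and the solution is zero. We have proved the following.

**Result 1.** *Under the assumptions of Section 2, and for any $T_{\rm on}$, $T$ and $\Delta_c>0$, every locked front is stable if $\sigma\le2K$. If $N\le2$, every locked front is stable for all $\sigma<\theta$.*

For example, the front that Shaw and Kilpatrick (2023) perturb in their simulations has $\theta=0.1$, $\gamma=0.2$ and $\tau=20$. This gives $N=76/75$, so no subthreshold flash sequence of our form has an unstable locked front in that network.

## 5 Chaotic Entrainment to Apparently Moving Stimuli

When $N$ is large, a flash acts mainly on the excess speed $z$. The wave keeps gaining ground after it has left the bar, and it can overshoot. We measure the stimulus by

$$r=\varepsilon T_{\rm on}/K,\qquad\delta=\Delta_cT,$$

so that Eq. (1) reads $\delta<cr$ and $m=e^{\delta/c-r}$.

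### 5.1 Front Response near the Saddle-Node

The saddle-node occurs at $c_0=\sqrt\kappa-1/\tau$, with $1/(2\theta_0)=\ell+c_0+\sqrt\kappa$. Fix $\beta$ and $\tau$ such that

$$c_0>0,\qquad\theta_0<\gamma.\tag{12}$$

Examples are $(\beta,\tau)=(1,20)$ and $(8,3)$. We approach $\theta_0$ from below using $g$ as the parameter. Since $a_*=\frac12(g+\sqrt{g^2+4\kappa})$, the quantities $c$, $\theta$, $R_*$ and $K/g$ are analytic at $g=0$.

Hold $r$, $\delta$ and $T_{\rm on}$ fixed, and set $T=g^{-2}$. Then $\varepsilon=O(g)$, and $\hat h=h_0/K$ is independent of $g$. As coordinates for $P$ we use the lag $y=-\log(B(0)/\theta)$ and $\zeta=z(0)/g$. We let them range over a compact subset of $\{\zeta>-1\}$, although only $\zeta\ge0$ lies in the cone. For small $g$ the front starts ahead of $S_{-1}$, so it feels only the current flash.

Fix $t_1>0$ with $c_0t_1>\max y+1$. On $[0,t_1]$, Eq. (7) gives $\mu,z=O(g)$ and $X=-y+c_0t+O(g)$. While $X<0$ we have $b=\theta-K\hat h$, so

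$$\mu=\frac{cg}{a_*}\hat h+O(g^2).$$

Once $X>0$ we have $\mu=0$. Since $z'=R_*\mu+O(g^2)$ and $R_*/a_*=1+O(g)$,

$$\zeta_1\equiv\frac{z(t_1)}g=\zeta+\phi(y)+O(g),\qquad\phi(y)=c_0\int_0^{y/c_0}\hat h\,dt.$$

Here $\phi=0$ for $y\le0$, and

$$\phi(y)=c_0r\big(1-\Gamma e^{-y/c_0}\big)\quad\text{for }y\ge c_0T_{\rm on},\qquad\Gamma=\frac{e^{T_{\rm on}}-1}{T_{\rm on}}.\tag{13}$$

On $[t_1,T]$ we have $z'=-gz-z^2$. With $\eta=e^{-g(T-t_1)}\to0$, its solution satisfies

$$\int_{t_1}^Tz\,dt=\log[1+(1-\eta)\zeta_1],\qquad\frac{z(T)}g=\frac{\eta\,\zeta_1}{1+(1-\eta)\zeta_1}.\tag{14}$$

The new lag is $y+\delta-\int_0^T(\mu+z)\,dt$. Therefore, uniformly on compact sets,

$$P(y,\zeta)\ \longrightarrow\ \big(y+\delta-\log[1+\zeta+\phi(y)],\ 0\big)\qquad\text{as }g\to0.\tag{15}$$

Where $y>c_0T_{\rm on}$, all derivatives converge as well. To see this, note that the orbit follows three linear systems in turn, with $Z=B/(\theta-K\hat h)$, $Z=1$ and $Z=B/\theta$. It switches when $B=\theta-K\hat h$ and when $B=\theta$. At $g=0$ both switching times equal $y/c_0$, where $\hat h$ is smooth and $B'=c_0\theta_0\ne0$. By the implicit function theorem, the state at $t_1$ extends to a smooth function of $(y,\zeta,g)$ across $g=0$. Since $z(t_1)$ vanishes at $g=0$, the quotient $\zeta_1$ is smooth too. The remaining evolution is the explicit Eq. (14).

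The limit map has a fixed point where $\phi(y_*)=e^\delta-1$. If $y_*>c_0T_{\rm on}$, its multipliers are $0$ and

$$m=1-e^{-\delta}\Big(r-\frac{e^\delta-1}{c_0}\Big).\tag{16}$$

This agrees with Eq. (1) to first order in $r$ and $\delta$, but it can fall below $-1$.

### 5.2 Front Entrainment Just Above the Bound

Fix $2<r<3$ and take $T_{\rm on}=\delta^2$ with $\delta$ small. Then $y_*\sim\delta/r$ exceeds $c_0T_{\rm on}$, and Eq. (16) gives $m<-1$. This unstable fixed point persists for small $g$. It lies in the cone, because $\zeta_1>0$ in Eq. (14).

In the variable $Y=y/\delta$, the first component of Eq. (15) at $\zeta=0$ converges locally uniformly, as $\delta\to0$, to

$$G(Y)=Y+1-r\max(Y,0).$$

This map sends $\mathcal J=[-3,\frac32]$ into $[-2,1]$, and it preserves $[2-r,1]$. On the latter interval negative points have positive images, so $|(G^2)'|\ge r-1>1$. Hence $G^{2n}$ has at least $(r-1)^n$ intervals of monotonicity there.

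We use two classical facts. The entropy of a continuous piecewise monotone interval map is the exponential growth rate of this number (Misiurewicz and Szlenk, 1980). If the entropy is positive, then iterates of the map have horseshoes with arbitrarily many disjoint closed intervals, the image of each covering all of them (Misiurewicz, 1979). Choose $n_0$ such that $G^{n_0}$ has four such intervals, and call the middle two $J_0$ and $J_1$.

This structure survives small errors. Suppose that $Y_n$, $n\ge0$, are continuous functions of $Y_0\in\mathcal J$ with

$$|Y_{n+1}-G(Y_n)|\le\eta_0\le\tfrac12.\tag{17}$$

Then $Y_n\in\mathcal J$ for all $n$, and $|Y_{n+n_0}-G^{n_0}(Y_n)|\le2^{n_0}\eta_0$. Fix $\eta_0$ so that this error is smaller than the gaps between the four intervals. If $Y_n$ maps a closed interval of initial values onto $J_0$ or $J_1$, then its image under $Y_{n+n_0}$ contains both. A closed subinterval is therefore mapped onto whichever one we choose. Intersecting nested intervals shows that

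$$\text{for every }(i_j)\in\{0,1\}^{\mathbb N}\text{ some }Y_0\text{ gives }Y_{jn_0}\in J_{i_j}\text{ for all }j\ge0.\tag{18}$$

Now take $\delta$ small, and then $g$ small. By Eqs. (14) and (15), $P$ maps the rectangle $\delta\mathcal J\times[0,\delta\eta_0/3]$ into itself, and $Y_n=y_n/\delta$ satisfies Eq. (17). Finally, $\sigma/K\to r(1-e^{-T_{\rm on}})/T_{\rm on}<r$.

**Result 2.** *Assume Eq. (12) and let $2<r<3$. Take $\delta$ sufficiently small, $T_{\rm on}=\delta^2$ and $T=g^{-2}$. For all sufficiently small $g$, the stimulus has $\varepsilon=O(g)$ and $\sigma<rK$, and it satisfies the entrainment condition in Eq. (1). It has a locked front with a multiplier below $-1$. Traveling fronts launched with $y_0\in\delta\mathcal J$ keep $y_n\in\delta\mathcal J$ for all $n$, and they realize every binary sequence in the sense of Eq. (18).*

Since $r$ may be arbitrarily close to 2, the constant in Result 1 is optimal.

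### 5.3 The Logistic Map and Observable Chaos

The sequences in Result 2 might arise only from exceptional initial lags. To obtain chaos from a set of positive area, take $\beta=8$ and $\tau=3$. Then $c_0=1$ and $\theta_0=\frac1{12}<\gamma=\frac19$. Set

$$p=\frac{r\Gamma}{1+r}e^{-y},\qquad\lambda=(1+r)e^{-\delta}.$$

Equations (13) and (15) become

$$(p,\zeta)\mapsto\Big(\lambda p\Big(1-p+\frac\zeta{1+r}\Big),\,0\Big),\qquad0<p<p_{\max}\equiv\frac r{1+r}\,\frac{1-e^{-T_{\rm on}}}{T_{\rm on}}.\tag{19}$$

After one step this is the logistic map, with its parameter set by the speed of the stimulus.

We apply Theorem 0.1 of Berger (2019) in the following form. There are $\alpha_0\in(-2,-1)$ and $\eta_1>0$ such that, whenever $\|\mathcal B\|_{C^2}<\eta_1$, the map

$$(\xi_1,\xi_2)\mapsto(\xi_1^2+\alpha,\,0)+\mathcal B(\xi_1,\xi_2,\alpha)$$

has an ergodic hyperbolic Sinai–Ruelle–Bowen (SRB) measure for a set of $\alpha\in[-2,\alpha_0]$ of relative measure greater than $\frac12$. Such a measure has a positive Lyapunov exponent and is absolutely continuous along unstable manifolds.

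The substitution $\xi_1=\lambda(\frac12-p)$ turns the logistic map into $\xi_1^2+\alpha$, with $\alpha=\lambda/2-\lambda^2/4$. The upper half of $[-2,\alpha_0]$ corresponds to a compact interval $\Lambda\subset(3,4)$. Choose

$$\tfrac14\max\Lambda<p_+<1,\qquad0<p_-<\min\{\tfrac12,\,3p_+(1-p_+)\}.$$

For $\lambda\in\Lambda$ the logistic map sends $[p_-,p_+]$ into its interior. Fix $r>3$ large and $T_{\rm on}$ small, so that $p_{\max}>p_+$.

Write $\zeta=\eta_2\xi_2$, taking $\eta_2$ small and then $g$ small. By the smooth convergence in Section 5.1, $P$ is as close as we wish to $(\xi_1^2+\alpha,0)$ in $C^2$, jointly with the parameter, near the box $p\in[p_-,p_+]$, $|\xi_2|\le1$, $\lambda\in\Lambda$. Cutting off the difference outside a fixed neighborhood of this box defines $\mathcal B$. Berger's theorem then gives an SRB measure for a subset of $\Lambda$ of positive measure.

Every orbit of the extended map escapes to infinity, converges to the saddle near $p=0$, or enters the box, which is forward invariant. An SRB measure is not a point mass, so it is supported in the box and belongs to $P$ itself. On the box $\zeta_1>0$, so Eq. (14) places the support in $\{\zeta>0\}$. There $P$ is a diffeomorphism onto its image. The basin of a hyperbolic SRB measure of such a map has positive area in every neighborhood of the support (Pugh and Shub, 1989).

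**Result 3.** *Let $\beta=8$, $\tau=3$ and $T=g^{-2}$. There are fixed $r$ and $T_{\rm on}$ such that the following holds for every sufficiently small $g$, and hence for arbitrarily small $\varepsilon$. For a set of speeds $\Delta_c$ of positive measure, all satisfying the entrainment condition in Eq. (1), $P$ has an SRB measure with a positive Lyapunov exponent. A set of advancing fronts of positive area in the $(B,E)$ plane has bounded lags, whose statistics are given by this measure.*

### 5.4 Pulse Entrainment

For pulses Eq. (6) is no longer exact, so we must bound the effect of the back. Fix $\tau=20$ and $g=1$, and let $c\to\infty$. That is, take $\kappa=a_*(a_*-1)$, which determines $\beta$, and define $\theta$ and $K$ by Eqs. (3) and (4). Then

$$\theta\asymp c^{-2},\qquad\tau/\beta\sim2\theta,\qquad\gamma\sim\theta/10,\qquad K\sim2\theta^2.$$

In particular $\gamma<\theta$. Fix $2<r<3$ and a small $\delta$, and set $T_{\rm on}=c^{-3/2}$ and $T=c$. Then $\varepsilon/\theta=O(c^{-1/2})$ and $\sigma/K\to r$.

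We first let $f:\mathbb R\to[0,1]$ be any Lipschitz function with

$$f(u)=0\ \text{ for }u\le\theta,\qquad f(u)=1\ \text{ for }u\ge\theta(1+e^{-\sqrt c}).\tag{20}$$

The initial state is generated by prescribing $f=\mathbf 1_{x<ct-y_0}$ and $I=0$ for $t<0$. The solution for $t\ge0$ is unique and depends continuously on $y_0$. It has the form $u=w*\rho+h$, where $\rho_t=-\rho+qf$ and $h$ includes only the flashes $n\ge0$. Equation (7) holds with $B=\frac12\int e^x\rho\,dx$, starting from $B=\theta e^{-y_0}$ and $z=0$. We define $X$ by Eq. (5), so $X=\log(B/\theta)+O(c^{-2})$.

We argue by continuation, assuming that

$$c/2\le B'/B\le2c\tag{21}$$

up to the present time. All estimates below are uniform in time and in $f$.

*The leading edge.* We have $u\le\tilde u=Be^{-x}+h$. Wherever $\tilde u\ge\theta$,

$$\tilde u_t\ge\tfrac c2(\theta-\sigma)-\sigma>0.$$

So $X$ is nondecreasing, and no point ahead of it has ever fired. Call the time since $X$ passed a point its *age*. The quantity $W=\tau(1-q)-\beta\rho$ satisfies

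$$W_t=-W+(\tau-1)(1-q).\tag{22}$$

Hence $0\le W\le\tau\cdot\text{age}$, and so

$$\frac\tau\beta(1-q-\text{age})\le\rho\le\frac\tau\beta.\tag{23}$$

At $x=X-d$ we have $w*\rho=Be^{-x}-\int_x^X\sinh(x'-x)\rho(x')\,dx'$ and $h\ge\theta-b$. For $0<d\le1$ and large $c$, this gives

$$u-\theta\ \ge\ (e^d-1)\Big[b-\frac\tau{2\beta}(1-e^{-d})\Big]\ \ge\ \frac{\theta d}4.$$

Thus $X$ is the leading threshold crossing, and $f=1$ for $4e^{-\sqrt c}\le d\le1$.

*The interior.* By the time $d=\frac12$, a point has fired at full rate for a time of at least $1/(5c)$. Its depletion rate is of order $c^2$, so $q=o(1)$, while its age is $O(1/c)$. Equation (23) gives $\rho\ge(2-o(1))\theta$. Since $\rho_t\ge-\rho$, this remains true until $d=\sqrt c+2$. For $1\le d\le\sqrt c$ it follows that

$$u\ge(2-o(1))\,\theta\,\big(1-\tfrac12e^{-1/2}-\tfrac12e^{-2}\big)>1.2\,\theta .$$

So $f=1$ for $4e^{-\sqrt c}\le d\le\sqrt c$. Because $A+D=\frac12\int e^x[1-q(1-f)]\,dx$, we conclude that

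$$\mu=\frac1{2b}-\frac1{2\theta}+O(c^2e^{-\sqrt c}).\tag{24}$$

*One period.* Shift the current flash to $t=0$ and $S_0=0$. Suppose $y\in\delta\mathcal J$ and $|z(0)|\le1/c$. By Eq. (21), $X>0$ after $t_1=4\delta/c$. On $[0,t_1]$ we have $\mu=O(1)$, so Eq. (7) gives $z=O(1)$ and $X=-y+ct+o(1)$. While $X<0$ and $t\ge T_{\rm on}$, Eq. (24) gives $\mu=r+o(1)$. Since $R_*\sim c$ and $cT_{\rm on}\to0$,

$$z(t_1)=r\max(y,0)+o(1).$$

Afterwards $z'=-z-z^2+O(c^3e^{-\sqrt c})$. It follows that $|z(T)|\le1/c$ and $\int_{t_1}^Tz\,dt=\log(1+z(t_1))+o(1)$. The next lag is therefore

$$y+\delta-\log[1+r\max(y,0)]+o(1).$$

For $\delta$ small and then $c$ large, this is Eq. (17), so the next period starts under the same hypotheses. Throughout, $B'/B=c+O(1)$. This is strictly stronger than Eq. (21), which closes the continuation argument. Equation (18) follows.

*The back.* Each point has $1-q=1-o(1)$ at an age $O(1/c)$, and $(1-q)_t\ge-(1-q)/20$. So $1-q\ge0.9$ from then until age 2. For ages in $[1.5,2]$, Eq. (22) gives $W>13.2$, and hence $\rho<6.8/\beta<0.7\,\theta$.

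The same bound holds for older points at $t=0$, since they have fired continuously. It persists as long as no point older than 2 fires. Points of age at least $1.9$ lie more than $c/6$ behind those younger than $1.5$, so they then have $u<0.8\,\theta$. Since $u_t$ is bounded, continuation shows that no point older than 2 fires at any $t\ge0$. The active region thus lies in $[X-5c,X]$.

Finally, fix a binary sequence and let the transition layer of $f$ shrink to $\theta$. Along a subsequence the initial lags converge, and $q$ and $qf(u)$ converge weak-$*$ in $L^\infty$. Then $u$ and $B$ converge pointwise. The limit obeys the same bounds and realizes the same sequence. It solves Eq. (2) with the Heaviside rate, under the convention that $H(0)$ may take any value in $[0,1]$.

**Result 4.** *Let $2<r<3$, take $\delta$ sufficiently small and then $c$ sufficiently large, and choose the network and stimulus as above. Thus $\tau=20$ and $\gamma<\theta$, while $\varepsilon/\theta\to0$ and $\sigma/K\to r$ as $c\to\infty$. Let $f$ be a Lipschitz rate satisfying Eq. (20), or the Heaviside rate with the stated convention. Then every binary sequence is realized, as in Eq. (18), by a pulse with $y_n\in\delta\mathcal J$ for all $n$. Its active region always contains $[X-\sqrt c,X)$ and lies in $[X-5c,X]$.*

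## 6 Discussion

We have found the largest multiple of $K$ for which locked fronts are guaranteed to be stable. The prediction of Shaw and Kilpatrick (2023) holds without approximation for subthreshold stimuli with $\sigma\le2K$, at every flash frequency. No larger constant is valid for all networks, and just above the bound a wave can match the mean speed of the stimulus while its lag is chaotic.

Higher-order corrections to a scalar equation for wave position cannot reproduce these examples. A first-order scalar differential equation with unique solutions has an increasing flash-to-flash map, so its bounded sequences of lags converge monotonically. A second variable is needed to record the excess speed, which decays only at the rate $g$. The model therefore suggests that, near propagation failure, stronger flashes can make the represented position of an object less regular.

The chaotic examples require tuned networks and long intervals between flashes. For fronts some tuning is unavoidable, since Result 1 rules out unstable locking by sufficiently weak stimuli in any fixed network. Result 1 is local and concerns advancing fronts. We have not proved global attraction below $2K$, or the corresponding stability bound for pulses. Other weight kernels would also need a different argument, because Eq. (6) relies on exponential connectivity.
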